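\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage{natbib}
\usepackage{parskip}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ddt}{\tfrac{\mathrm{d}}{\mathrm{d}t}}
\newcommand{\ow}{\overline{w}}
\newcommand{\ox}{\overline{x}}

\title{Learning a Neuron from Correlated Inputs: \\ A Short Proof of Convergence and Implicit Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chistikov, Englert, and Lazi\'c studied a one-hidden layer ReLU network trained by gradient flow on inputs that lie within angle $\pi/4$ of a teacher neuron. They showed that a small initialisation leads to zero loss, and that the learnt parameters tend to a network of rank~$1$ as the initialisation scale vanishes. We give a short and self-contained proof of this theorem. While the network is below a fixed size, all residuals are positive, so the gradients lie in the cone of the inputs. Above that size, one scalar potential keeps the neurons active on every input. The proof needs neither an eigenbasis of the data nor an induction over activation patterns. It covers the whole original range of initialisation scales, dispenses with two genericity assumptions, and improves the convergence bounds.
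\end{abstract}

\section{Introduction}

An overparameterised network can fit its training data in many ways, and the training algorithm decides among them. For regression by ReLU networks, the known descriptions of this implicit bias mostly come from following the gradient flow from start to finish on a structured dataset. Such proofs tend to be long, which makes it hard to see which features of the dynamics are responsible for the outcome.

\paragraph{Learning a neuron from correlated inputs.}
Following the treatment of orthogonal inputs by \citet{BPF22}, \citet{CEL23} considered inputs that are labelled by a teacher neuron and make angles less than $\pi/4$ with it. Their main result (Theorem~7 there) has two parts. For every initialisation scale~$\lambda$ below an explicit threshold, the parameters converge to a point of zero loss. As $\lambda \to 0$, these points converge to a balanced network whose non-zero neurons all point along the teacher. A companion result (Theorem~6 there) gives an exponential rate for the loss.

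\paragraph{Where the difficulty lies.}
The original proof has two long components. The first compares each neuron with an idealised trajectory, by induction over the activation boundaries that it crosses. The second shows that the surviving neurons remain aligned and active on all inputs while they grow and turn. For that purpose it builds a union of $d$ regions, cut out by linear and non-linear constraints in an eigenbasis of the data, and checks face by face that the flow cannot leave it. We know of no later proof that avoids these components.

\paragraph{Our contributions.}
We prove both theorems in full, by the following route.
\begin{itemize}[leftmargin=1.5em]
\item
We observe that {\bf all residuals are positive} until the squared lengths of the growing neurons sum to $1/\sqrt2$. The resulting monotonicity settles the activation patterns in bounded time and then aligns the neurons. The order of the boundary crossings plays no role.
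\item
We replace the invariant set by {\bf one scalar potential}. When positivity of the residuals ceases to be guaranteed, the potential has essentially reached the largest value that it can take outside the $\pi/4$ cone around the teacher. We deduce that no neuron can lose an input afterwards. The potential is adapted from the mirror-flow description of a linear neuron by \citet{Azulay21}.
\item
We obtain the limit as $\lambda \to 0$ by {\bf compactness}, so no rate of approximation by the idealised trajectories is needed.
\item
The results come out {\bf somewhat stronger}. We assume nothing about distinct eigenvalues, the position of the teacher relative to eigenvectors, or simultaneous crossings. The threshold on~$\lambda$ is larger, and the convergence bounds are better.
\end{itemize}

We do not reprove the finer description of the trajectory in \citet{CEL23}, nor their separate theorem on interpolators of minimum norm. The appendix discusses related work and contains all the proofs, which use no result from that paper.

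\section{Preliminaries}

\paragraph{Notation.}
Let $[n] = \{1,\dots,n\}$, let $\overline{v} = v/\|v\|$, and put $c \coloneqq \cos(\pi/4) = 1/\sqrt2$. A dot denotes a time derivative. Statements about derivatives and subgradients are meant for almost all times.

\paragraph{Network and initialisation.}
With $\sigma(u) = \max\{u,0\}$ and parameters $\theta = (a_j, w_j)_{j\in[m]} \in (\R\times\R^d)^m$, the network computes $h_\theta(x) = \sum_{j} a_j\,\sigma(w_j^\top x)$. Non-zero vectors~$z_j$ and signs $s_j \in \{\pm1\}$ are fixed, and at scale $\lambda>0$ the training starts from
\[ w_j(0) = \lambda z_j, \qquad a_j(0) = s_j\|w_j(0)\|. \]

\paragraph{Correlated inputs.}
The teacher $v^*$ and the non-zero inputs $x_1,\dots,x_n \in \R^d$ satisfy $\angle(v^*,x_i)<\pi/4$, and the labels are $y_i = \sigma({v^*}^\top x_i) = {v^*}^\top x_i$. We write
\[ H \coloneqq \tfrac1n \textstyle\sum_{i\in[n]} x_i x_i^\top, \qquad \gamma_I \coloneqq \tfrac1n \sum_{i\in I} y_i x_i . \]

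\paragraph{Gradient flow.}
The residuals are $r_i \coloneqq y_i - h_\theta(x_i)$ and the loss is $L \coloneqq \frac1{2n}\sum_i r_i^2$. A trajectory is a locally absolutely continuous curve $\theta(t)$, $t \ge 0$, such that $\dot\theta \in -\partial L(\theta)$, where $\partial$ is the Clarke subdifferential. We shall need the index sets
\begin{gather*}
I_+(w) \coloneqq \{i \mid w^\top x_i>0\}, \qquad I_0(w) \coloneqq \{i \mid w^\top x_i=0\}, \\
J_\pm \coloneqq \{j \mid s_j=\pm1 \text{ and } I_+(z_j)\ne\emptyset\}.
\end{gather*}

\paragraph{Basic observations.}
The following facts are standard.

\begin{proposition}\label{p:basic}
For every $j$ there are $\varsigma_{ij}(t) \in \partial\sigma(w_j^\top x_i) \subseteq [0,1]$ such that, with $g_j \coloneqq \frac1n\sum_i r_i\,\varsigma_{ij}\,x_i$, we have $\dot a_j = w_j^\top g_j$ and $\dot w_j = a_j g_j$. Moreover $a_j = s_j\|w_j\| \neq 0$ at all times, and
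\begin{equation}\label{e:polar}
\ddt \ln\|w_j\| = s_j\,\ow_j^\top g_j, \qquad
\ddt \ow_j = s_j\bigl(g_j - (\ow_j^\top g_j)\,\ow_j\bigr).
\end{equation}
\end{proposition}

\section{Assumptions}

We retain parts (i), (ii), and (v) of Assumption~1 in \citet{CEL23}, and drop their parts (iii) and~(iv).

\begin{assumption}\label{a:main}
\begin{enumerate}[(i)]
\item The inputs span $\R^d$, where $d>1$, and $\|v^*\|=1$.
\item The set $J_+$ is non-empty, every $I_0(z_j)$ is empty, and $\angle(z_j,\gamma_{[n]})>0$ for every $j\in J_-$.
\item Suppose that $I_+(w_j(t)) = I_0(w_j(T')) \ne\emptyset$ and $I_0(w_j(t)) = I_+(w_j(T')) = \emptyset$ for all $t$ in a non-empty interval $(T,T')$. Then $w_j$ is constant on $[T',\infty)$.
\end{enumerate}
\end{assumption}

Part (iii) says that a neuron which has just lost its last input stops moving. By part (ii), a neuron outside $J_+\cup J_-$ starts in the open set where $w_j^\top x_i<0$ for all~$i$. There $g_j=0$, so it never moves.

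Fix any $0<\delta\le1\le\Delta$ such that, for all $i$, $i'$, and $j$,
\begin{gather*}
\delta \le \|x_i\| \le \Delta, \qquad \delta \le \|z_j\| \le \Delta, \qquad \ox_i^\top \ox_{i'} \ge \delta, \qquad H \succeq \delta^2\,\mathrm{Id}, \\
\sin\angle(z_j,\gamma_{[n]}) \ge \delta \quad\text{if } j\in J_- \text{ and } I_+(z_j)=[n].
\end{gather*}
Such numbers exist by Assumption~\ref{a:main} and the angle condition. Note that $H \preceq \Delta^2\,\mathrm{Id}$. Put
\[ K \coloneqq n\Delta^2/\delta^2 . \]
Since $n\ge d\ge2$, we have $K \ge \max\{n,\, 2\Delta^2,\, 1/\delta\}$.

\begin{assumption}\label{a:lambda}
$\lambda \le e^{-50K/\delta}/m$.
\end{assumption}

The particular $\delta$ and $\Delta$ of \citet{CEL23} are an admissible choice: their $\Delta$ is the least possible, and their $\delta$ is a minimum over a longer list of quantities. With that choice, their Assumption~2 reads $\lambda \le (m\,n^{9K/\delta})^{-3/\varepsilon}$ for some $0<\varepsilon\le1/4$. It implies ours, because $108\ln 2>50$.

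Both assumptions are in force from now on.

\section{First phase: activation or deactivation}

We measure the size of the network by~$A$, and divide the training at two times:
\[
A \coloneqq \Bigl(\textstyle\sum_{j\in J_+} a_j^2\Bigr)^{1/2}, \qquad
T_0 \coloneqq 12n/\delta^3, \qquad
T_1 \coloneqq \inf\{t \ge 0 \mid A(t)^2 \ge c\}.
\]
(They differ from the times so named in \citet{CEL23}.) Since $y_i > c\|x_i\|$, a network with $A^2 \le c$ is too small to reach any label. Everything up to time~$T_1$ rests on this remark.

\begin{lemma}\label{l:cone}
At times when $A^2\le c$, all residuals are positive, and for every $j$:
\begin{enumerate}[(i)]
\item $\ow_j^\top g_j\ge0$, and so $s_j\ddt\|w_j\|\ge0$;
\item if $q \in \R^d$ satisfies $q^\top\ox_i\ge\kappa\ge0$ for all $i$, then $q^\top g_j\ge\kappa\|g_j\|$, and so
\[ s_j\, q^\top \dot w_j \;\ge\; \kappa\,\|w_j\|\,\|g_j\| \;\ge\; \kappa\,\bigl|\ddt\|w_j\|\bigr| . \]
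\end{enumerate}
In particular, (ii) applies to $(q,\kappa) = (\ox_i,\delta)$ and to $(q,\kappa)=(v^*,c)$.
\end{lemma}

On a bounded time interval the network is negligible, and so every active neuron has a gradient bounded away from zero.

\begin{lemma}\label{l:small}
Let $S>0$ satisfy $m\lambda\Delta^2e^{4\Delta^2S}\le\frac12$, as $S=T_0$ does. Then $S<T_1$, and on $[0,S]$:
\begin{enumerate}[(i)]
\item $\|g_j\|\le2\Delta^2$ and $\|w_j\|\le\lambda\Delta e^{2\Delta^2S}$ for all $j$;
\item $A^2 \le \lambda/2$, and $|h_\theta(x_i)|\le\lambda\|x_i\|$ for all $i$;
\item $\|g_j\|\ge g_j^\top v^*\ge\delta^2/(3n)$ whenever $I_+(w_j)\ne\emptyset$.
\end{enumerate}
\end{lemma}

These two lemmas determine all activation patterns by time~$T_0$.

\begin{lemma}\label{l:first}
\begin{enumerate}[(i)]
\item If $j\in J_+$, then $\ow_j^\top\ox_i\ge\delta/2$ for all $i$ whenever $T_0\le t\le T_1$.
\item If $j\notin J_+$, then $w_j$ is constant on $[T_0,\infty)$, with $I_+(w_j)=\emptyset$ and $\|w_j\|\le\lambda\Delta$.
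\end{enumerate}
\end{lemma}

\section{Second phase: alignment and convergence}\label{s:second}

Define
\begin{gather*}
v \coloneqq \textstyle\sum_{j\in J_+}a_jw_j, \qquad g \coloneqq H(v^*-v), \\
T^* \coloneqq \inf\{t\ge T_0 \mid I_+(w_j(t))\ne[n] \text{ for some } j\in J_+\}.
\end{gather*}
By Lemma~\ref{l:first} we have $T^*\ge T_1$, with strict inequality if $T_1$ is finite. Between $T_0$ and $T^*$ the network is linear on the data.

\begin{proposition}\label{p:linear}
On $[T_0,T^*)$, for all $i \in [n]$ and $j,k\in J_+$:
\begin{enumerate}[(i)]
\item $h_\theta(x_i)=v^\top x_i$, \ $g_j=g$, \ $A\dot A=v^\top g$, \ and \ $2L=(v^*-v)^\top g$;
\item $\|g\|^2\le2\Delta^2L$ \ and \ $\dot L\le-2\delta^2A^2L$;
\item $a_ja_k\|\ow_j-\ow_k\|^2$ is constant.
\end{enumerate}
\end{proposition}

Part (iii) is the conservation law of \citet{DHL18} for linear layers. It shows that neurons which grow must also align. To quantify this, let
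\[ \ell(t) \coloneqq \int_{T_0}^t\|g\|, \qquad \zeta \coloneqq 2\lambda^{\delta/4} \le e^{-12K}, \]
where the inequality follows from Assumption~\ref{a:lambda} and $K \ge 2$.

\begin{lemma}\label{l:grow}
We have $T_1\le8\ln(1/\lambda)/\delta^3$, and for all $j,k\in J_+$:
\begin{enumerate}[(i)]
\item $\ell(t)\ge\frac27\delta^2(t-T_0)$ and $\|\ow_j-\ow_k\|\le2e^{-\delta\ell(t)/2}$ on $[T_0,T_1]$;
\item $\|\ow_j-\ow_k\|\le\zeta$ and $\ow_j^\top v^*\ge c-\zeta$ at time $T_1$.
\end{enumerate}
\end{lemma}

After $T_1$ the residuals may change sign, and the main task is to show that the network nevertheless stays linear. For $j \in J_+$ we use the potential
\[ F_j \coloneqq A\,\ow_j^\top v^* - A^3/3 . \]
To see why, suppose that $J_+ = \{j\}$. Then $\dot F_j=2AL\ge0$. If the neuron makes an angle of at least $\pi/4$ with the teacher, then
\begin{equation}\label{e:barrier}
F_j \;\le\; \max_{u\ge0}\,(cu-u^3/3) \;=\; \tfrac23c^{3/2}.
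\end{equation}
The maximum is attained at $u^2=c$, which is exactly the size of the network at time~$T_1$. So Lemma~\ref{l:grow}(ii) says that $F_j(T_1)$ is at most $\zeta$ below the barrier~\eqref{e:barrier}. A neuron can lose an input only outside the $\pi/4$ cone, and hence only below the barrier. The proof of the next lemma shows that a neuron about to lose an input would have gained more potential than $\zeta$ and the spread of the neurons can offset.

\begin{lemma}\label{l:key}
We have $T^*=\infty$ and $\int_{T_1}^\infty\|g\|\le K$. For all $t\ge T_1$ and $j,k\in J_+$,
\[ c\le A^2\le e^{2K}, \qquad \|\ow_j-\ow_k\|\le e^K\zeta, \qquad L<\tfrac12\Delta^2e^{-\sqrt2\,\delta^2(t-T_1)} . \]
\end{lemma}

\begin{theorem}\label{t:conv}
Under Assumptions~\ref{a:main} and~\ref{a:lambda}, the limit $\theta(\infty) \coloneqq \lim_{t\to\infty}\theta(t)$ exists and has zero loss. There is a time $T_1\le8\ln(1/\lambda)/\delta^3$ such that $L(\theta(T_1+t))<\frac12\Delta^2e^{-\sqrt2\,\delta^2t}$ for all $t\ge0$.
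\end{theorem}

This implies Theorem~6 of \citet{CEL23}, which has the larger time bound $\ln(1/\lambda)(4+\varepsilon)d\Delta^2/\delta^6$ and the smaller rate $0.4\,\delta^4/\Delta^2$.

\section{Implicit bias of gradient flow}

For each $\lambda$ take any trajectory that satisfies the assumptions, and mark its dependence on~$\lambda$ by a subscript. The directions of the final neurons are controlled by Lemma~\ref{l:key}. It remains to show that their lengths converge as $\lambda\to0$. We do this first at a fixed time, and then at the end of the training.

\begin{lemma}\label{l:fixed}
For all $j\in J_+$ and $S>0$, the vector $w_{\lambda,j}(S)/\lambda$ has a non-zero limit as $\lambda\to0^+$.
\end{lemma}

\begin{lemma}\label{l:ratio}
For all $j,k\in J_+$, the ratio $a_{\lambda,j}(\infty)/a_{\lambda,k}(\infty)$ has a limit in $(0,\infty)$ as $\lambda\to0^+$.
\end{lemma}

The target is the following set of balanced networks of rank~$1$, each of which computes the teacher:
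\[ \Theta_{v^*} \coloneqq \bigl\{\theta \bigm| a_j\ge0 \text{ and } w_j=a_jv^* \text{ for all } j, \text{ and } \textstyle\sum_ja_j^2=1\bigr\}. \]
We arrive at the main theorem of \citet{CEL23}, under our weaker assumptions.

\begin{theorem}\label{t:bias}
Under Assumptions~\ref{a:main} and~\ref{a:lambda}, $\theta_\lambda(\infty)$ exists and $L(\theta_\lambda(\infty))=0$. Furthermore, $\lim_{\lambda\to0^+}\theta_\lambda(\infty)$ exists and belongs to $\Theta_{v^*}$.
\end{theorem}

\section{Conclusion}

The bound $\pi/4$ enters the argument in two ways. If the inputs lie within angle $\phi$ of the teacher, then the residuals stay positive up to $A^2=\cos\phi$, which is the size at which the potential can take over as a barrier for the cone of angle~$\phi$. All vectors in that cone are active on all inputs provided $2\phi\le\pi/2$. Only the second step restricts $\phi$ to $\pi/4$, so an extension to wider angles would have to deal with neurons that lose inputs after they have grown.

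\appendix

\section{Related work}

\paragraph{The original proof.}
Besides the setting and the statements, we owe the overall outline to \citet{CEL23}: the negative neurons deactivate, the positive ones act as a linear network, and a Polyak--{\L}ojasiewicz inequality gives the rate. The reduction of the double limit to ratios of lengths is also theirs, and the limit curve in our proof of Lemma~\ref{l:fixed} is their ``yardstick'' trajectory.

\paragraph{Early training.}
Alignment from a small initialisation was described by \citet{MBG18}, and quantified for general data by \citet{BF25a}. For classification of orthogonally separable data, \citet{PL21} and \citet{MMV24} exploited the fact that positive correlations make activation patterns evolve monotonically, and the latter bounded the time that the patterns take to settle. Lemmas~\ref{l:cone} and~\ref{l:first} use the same mechanism. In classification the derivative of the loss at each input has a fixed sign throughout, so the problem solved by Lemma~\ref{l:key} does not arise.

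\paragraph{Linear networks.}
The conserved quantities in Propositions~\ref{p:basic} and~\ref{p:linear} are due to \citet{DHL18}. \citet{Azulay21} showed that a balanced linear neuron follows a time-warped mirror flow whose potential is a multiple of $\|v\|^{3/2}$; see also \citet{Vega26}. For one neuron, $\frac23-F_j$ is the Bregman divergence of $\frac23\|\cdot\|^{3/2}$ between $v^*$ and~$v$, so its monotonicity is the usual Lyapunov property of mirror flows. What we add is its use as a barrier for ReLU activations, starting at the size where positivity of the residuals runs out.

\paragraph{Other complete analyses for regression.}
\citet{BF25a,BF25b} also keep a group of neurons in one activation cone until convergence, respectively for a family of three-point datasets and for symmetric distributions with nearly isotropic covariance. \citet{Town26} treat orthogonal inputs under mild overparameterisation. \citet{Tsik26} show how the initialisation determines the relative lengths of aligned neurons, for Gaussian inputs and a linear teacher. None of these settings includes the present one.

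\section{Proof for the preliminaries}

\begin{proof}[Proof of Proposition~\ref{p:basic}]
By the sum, product, and chain rules \citep[Section~2.3]{Clarke83}, the $j$th block of any element of $-\partial L$ has the form
\[ \tfrac1n\textstyle\sum_i r_i\,\bigl(\sigma(w_j^\top x_i),\; a_j\varsigma_{ij}x_i\bigr) \quad\text{with}\quad \varsigma_{ij}\in\partial\sigma(w_j^\top x_i). \]
As $\sigma(w_j^\top x_i)=\varsigma_{ij}w_j^\top x_i$, this gives $\dot a_j$ and $\dot w_j$. Hence $a_j^2-\|w_j\|^2$ has derivative zero, and so it stays zero. Now $|\dot a_j|\le|a_j|\|g_j\|$, and $g_j$ is bounded on compact intervals. By Gr\"onwall's inequality $a_j$ never vanishes, so it keeps its sign. Thus $\dot w_j=s_j\|w_j\|g_j$, which gives~\eqref{e:polar}.
\end{proof}

\section{Proofs for the first phase}

\begin{proof}[Proof of Lemma~\ref{l:cone}]
Only the neurons in $J_+$ can contribute positively to $h_\theta(x_i)$. Therefore $h_\theta(x_i)\le A^2\|x_i\|\le c\|x_i\|<y_i$. It follows that $w_j^\top g_j=\frac1n\sum_ir_i\sigma(w_j^\top x_i)\ge0$, and that $g_j=\sum_i\beta_i\ox_i$ with all $\beta_i\ge0$. The latter gives $q^\top g_j\ge\kappa\sum_i\beta_i\ge\kappa\|g_j\|$. The remaining claims follow from $\dot w_j=s_j\|w_j\|g_j$.
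\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:small}]
We have $4\Delta^2T_0=48K/\delta$, so $m\lambda\Delta^2e^{4\Delta^2T_0}\le\Delta^2e^{-2K/\delta}\le\frac12$ by Assumption~\ref{a:lambda}.

Up to time $\min\{S,T_1\}$, Lemma~\ref{l:cone} shows that the neurons of negative sign do not grow, and that
\[ 0<r_i\le(1+m\lambda^2\Delta^2)\|x_i\|\le2\|x_i\| . \]
Hence $\|g_j\|\le2\Delta^2$, and \eqref{e:polar} gives the rest of~(i). Consequently $\sum_{j\in[m]}a_j^2\le m\lambda^2\Delta^2e^{4\Delta^2S}\le\lambda/2<c$, which proves $S<T_1$ and~(ii). Finally, $r_i\ge(c-\lambda)\|x_i\|\ge\delta/2$ and $y_i\ge c\delta$. If $I_+(w_j)\ne\emptyset$, then some $\varsigma_{ij}$ equals~$1$, so
\[ g_j^\top v^*=\tfrac1n\textstyle\sum_ir_i\varsigma_{ij}y_i\ge c\delta^2/(2n)\ge\delta^2/(3n). \qedhere \]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:first}]
\emph{Part (i).} By Lemma~\ref{l:cone}, up to time $T_1$ the length $\|w_j\|$ and all the products $w_j^\top\ox_i$ are non-decreasing, so $I_+(w_j)$ stays non-empty. The same lemma gives
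\[ \ddt\bigl(w_j^\top\ox_i-\tfrac\delta2\|w_j\|\bigr)\ge\tfrac\delta2\|w_j\|\|g_j\|\ge0 . \]
The quantity in brackets starts at no less than $-\frac32\|w_j(0)\|$. By Lemma~\ref{l:small}(iii), on $[0,T_0]$ it gains at least $\frac{\delta^3}{6n}T_0\|w_j(0)\|=2\|w_j(0)\|$. So it is positive from $T_0$ to~$T_1$.

\emph{Part (ii).} Only $j\in J_-$ needs an argument. Write $w=w_j$, whose length is non-increasing on $[0,T_0]$. Suppose that $I_+(w)\ne\emptyset$ throughout $[0,T_0]$. We derive contradictory bounds on $\|w(T_0)\|$.

By \eqref{e:polar}, Lemma~\ref{l:cone}(i), and Lemma~\ref{l:small}(iii),
\[ \ddt\bigl(\ow^\top v^*+\ln\|w\|\bigr)=-g_j^\top v^*-(1-\ow^\top v^*)\,\ow^\top g_j\le-\frac{\delta^2}{3n}. \]
Integrating, and using $e^{u-1}>u$ at $u=2/\delta$, we get
\begin{equation}\label{e:shrink}
\|w(T_0)\|\le e^{2-4/\delta}\|w(0)\|<\tfrac14\delta^2\|w(0)\| .
\end{equation}

Let $\tau$ be the first time in $[0,T_0]$ at which $w^\top x_i\le0$ for some~$i$, or $\tau=T_0$ if there is none. We claim that $\|w(\tau)\|\ge\frac\delta2\|w(0)\|$. This is clear if $\tau=0$. Otherwise $I_+(z_j)=[n]$, so the component of $w(0)$ orthogonal to $\gamma_{[n]}$ has length at least $\delta\|w(0)\|$. Before time $\tau$ we have $\|g_j-\gamma_{[n]}\|\le\lambda\Delta^2$ by Lemma~\ref{l:small}(ii), so that component moves by at most $\lambda\Delta^2T_0\|w(0)\|$. The claim follows, since $\lambda\Delta^2T_0=12\lambda K/\delta\le\delta/2$ by Assumption~\ref{a:lambda}.

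If $\tau<T_0$, take $i$ with $w(\tau)^\top x_i\le0$. By Lemma~\ref{l:cone}(ii), $\delta\|w\|-w^\top\ox_i$ is non-decreasing on $[\tau,T_0]$, and therefore $2\|w(T_0)\|\ge\delta\|w(\tau)\|$. This inequality is trivial if $\tau=T_0$. Together with the claim, it contradicts~\eqref{e:shrink}.

Hence there is a first time $T'\in(0,T_0]$ at which $I_+(w)=\emptyset$. On $[0,T']$ every $w^\top x_i$ is strictly decreasing, by Lemmas~\ref{l:cone}(ii) and~\ref{l:small}(iii). So just before $T'$ it is positive if $i\in I_0(w(T'))$, and negative otherwise. Thus Assumption~\ref{a:main}(iii) applies, and $w$ is constant from $T'$ onwards.
\end{proof}

\section{Proofs for the second phase}

\begin{proof}[Proof of Proposition~\ref{p:linear}]
The neurons in $J_+$ are active on all inputs, and by Lemma~\ref{l:first}(ii) the others are active on none. So $r_i=(v^*-v)^\top x_i$, and (i) follows from Proposition~\ref{p:basic}.

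Since $\|g\|^2=(v^*-v)^\top H^2(v^*-v)$, we have $2\delta^2L\le\|g\|^2\le2\Delta^2L$. Also
\[ \dot L=-g^\top\dot v=-A^2\|g\|^2-\textstyle\sum_{j\in J_+}(w_j^\top g)^2\le-A^2\|g\|^2, \]
which proves (ii).

The quantity in (iii) equals $2(a_ja_k-w_j^\top w_k)$. Both $a_ja_k$ and $w_j^\top w_k$ have derivative $(a_kw_j+a_jw_k)^\top g$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:grow}]
Let $T_0\le t\le T_1$. By Lemma~\ref{l:first}(i), we may take $(q,\kappa)=(\ow_j(t),\delta/2)$ in Lemma~\ref{l:cone}(ii). This gives $\frac\delta2\|g\|\le\ow_j^\top g\le\|g\|$, so by \eqref{e:polar},
\begin{equation}\label{e:growth}
e^{\delta\ell(t)/2}\le a_j(t)/a_j(T_0)\le e^{\ell(t)} \qquad\text{for all } j \in J_+.
\end{equation}
With Proposition~\ref{p:linear}(iii), the lower bound yields $\|\ow_j-\ow_k\|\le2e^{-\delta\ell(t)/2}$. As $\|v\|\le A^2\le c$, we have $\|g\|\ge\delta^2(1-c)\ge\frac27\delta^2$. This proves~(i).

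It follows that $1>a_j(t)\ge\lambda\delta\,e^{\delta^3(t-T_0)/7}$. So $T_1$ is finite, and
\[ \delta^3T_1\le12n+7\ln(1/\delta)+7\ln(1/\lambda)\le19K+7\ln(1/\lambda)\le8\ln(1/\lambda). \]

By the upper bound in \eqref{e:growth} and Lemma~\ref{l:small}(ii), $e^{2\ell(T_1)}\ge c/A(T_0)^2\ge1/\lambda$. Hence $2e^{-\delta\ell(T_1)/2}\le\zeta$, which gives the first half of~(ii). By Lemma~\ref{l:cone}(ii) with $(q,\kappa)=(v^*,c)$, the function $w_j^\top v^*-ca_j$ is non-decreasing on $[T_0,T_1]$. It starts at no less than $-2a_j(T_0)$. Dividing by $a_j(T_1)$ and using \eqref{e:growth} gives the second half.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:key}]
\emph{The estimates hold up to $T^*$.}
By Lemma~\ref{l:cone}(i), $A$ cannot decrease while $A^2\le c$. So $A^2\ge c$ for all $t\ge T_1$. At time $T_1$ we have $0<r_i<y_i\le\Delta$, so $L<\Delta^2/2$. Proposition~\ref{p:linear}(ii) now shows that, on $[T_1,T^*)$, the loss is non-increasing and
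\[
L<\tfrac12\Delta^2e^{-2c\delta^2(t-T_1)}, \qquad
\|g\|\le\Delta^2e^{-c\delta^2(t-T_1)}, \qquad
\int_{T_1}^{T^*}\!\|g\|\le\frac{\sqrt2\,\Delta^2}{\delta^2}\le K .
\]
By \eqref{e:polar}, each $a_j$ with $j \in J_+$ stays within a factor $e^K$ of $a_j(T_1)$. Hence $A\le e^K$. By Proposition~\ref{p:linear}(iii) and Lemma~\ref{l:grow}(ii), also $\|\ow_j-\ow_k\|\le e^K\zeta$. Since $v/A^2=\sum_{k \in J_+}(a_k^2/A^2)\,\ow_k$ is a convex combination, we obtain
\begin{equation}\label{e:spread}
\|v/A^2-\ow_j\|\le e^K\zeta\le e^{-11K} \qquad\text{for all } j \in J_+.
\end{equation}

\emph{The time $T^*$ is infinite.}
Suppose not. The estimates extend to $T^*$ by continuity, and $w_j(T^*)^\top x_i=0$ for some $j\in J_+$ and some~$i$. This has three consequences.
\begin{enumerate}[(a)]
\item At $T^*$ we have $\angle(w_j,v^*)\ge\pi/2-\angle(v^*,x_i)>\pi/4$. So $\ow_j^\top v^*<c$, and $F_j(T^*)\le\frac23c^{3/2}$ as in~\eqref{e:barrier}.
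\item At $T^*$, \eqref{e:spread} gives $v^\top\ox_i\le A^2e^{-11K}\le e^{-9K}<c-\frac12$, so $r_i\ge\delta/2$. As the loss is non-increasing, $2L\ge\delta^2/(4n)=\Delta^2/(4K)$ on all of $[T_1,T^*]$.
\item Between $T_1$ and $T^*$, the product $\ow_j^\top\ox_i$ falls from at least $\delta/2$ to zero, at speed at most $\|g\|\le\Delta^2$. So $T^*-T_1\ge\delta/(2\Delta^2)$.
\end{enumerate}
On $(T_1,T^*)$, by \eqref{e:polar} and Proposition~\ref{p:linear}(i),
\begin{align*}
\dot F_j
&=\frac{v^\top g}{A}\,\ow_j^\top v^*+A\bigl(g^\top v^*-(\ow_j^\top g)(\ow_j^\top v^*)\bigr)-A\,v^\top g \\
&=A\Bigl(2L+(\ow_j^\top v^*)\,(v/A^2-\ow_j)^\top g\Bigr).
\end{align*}
By (b), \eqref{e:spread}, and $A\ge\frac12$, it follows that
\[ \dot F_j\ge A\Delta^2\Bigl(\frac1{4K}-e^{-11K}\Bigr)\ge\frac{\Delta^2}{16K}. \]
Lemma~\ref{l:grow}(ii) and $A(T_1)^2=c$ give $F_j(T_1)\ge\frac23c^{3/2}-\zeta$. Therefore, by (c),
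\[ F_j(T^*)-\tfrac23c^{3/2}\ge\frac{\delta}{32K}-\zeta\ge\frac1{32K^2}-e^{-12K}>0, \]
which contradicts (a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:conv}]
The two bounds are in Lemmas~\ref{l:grow} and~\ref{l:key}. After time $T_1$, the neurons outside $J_+$ are constant, and those in $J_+$ satisfy $\|\dot w_j\|\le e^K\|g\|$, which is integrable. So every $w_j$ converges, and with it $a_j=s_j\|w_j\|$. The loss at the limit is zero by continuity.
\end{proof}

\section{Proofs for the implicit bias}

\begin{proof}[Proof of Lemma~\ref{l:fixed}]
For all small $\lambda$, Lemma~\ref{l:small} applies on $[0,S]$. The curves $\alpha_\lambda\coloneqq w_{\lambda,j}/\lambda$ satisfy
\[ \alpha_\lambda(t)=z_j+\int_0^t\|\alpha_\lambda\|\,g_{\lambda,j}, \]
and they are uniformly Lipschitz by Lemma~\ref{l:small}(i). By Lemma~\ref{l:cone}, $\|\alpha_\lambda\|\ge\delta$ and $I_+(\alpha_\lambda)\neq\emptyset$ throughout. By the Arzel\`a--Ascoli theorem, it suffices to show that all uniform limits $\alpha$ along sequences $\lambda\to0$ coincide.

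By Lemmas~\ref{l:cone}(ii) and~\ref{l:small}(iii), each $\alpha_\lambda^\top\ox_i$ increases at rate at least $\delta^4/(3n)$. So each $\alpha^\top\ox_i$ is strictly increasing, and $I_0(\alpha(t))=\emptyset$ for all but finitely many~$t$. At every such $t$, the activation pattern of $\alpha_\lambda(t)$ is eventually that of $\alpha(t)$, and so $g_{\lambda,j}(t)\to\gamma_{I_+(\alpha(t))}$ by Lemma~\ref{l:small}(ii). Dominated convergence gives
\[ \alpha(t)=z_j+\int_0^t\|\alpha\|\,\gamma_{I_+(\alpha)} . \]

Take two such limits, and let $[0,\tau]$ be the largest initial interval on which they agree. Suppose $\tau<S$. By strict monotonicity, just after $\tau$ both have the active set $I=\{i\mid\alpha(\tau)^\top x_i\ge0\}$. There both solve the Lipschitz equation $\dot\alpha=\|\alpha\|\gamma_I$ from the same point, so they agree beyond~$\tau$. This is a contradiction, and so $\tau=S$.
\end{proof}

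\begin{proof}[Proof of Lemma~\ref{l:ratio}]
Let $\rho_\lambda\coloneqq\ln(a_{\lambda,j}/a_{\lambda,k})$. After time $T_0$ we have $\dot\rho_\lambda=(\ow_j-\ow_k)^\top g$. Fix $S\ge T_0$. For all small $\lambda$ we have $S<T_1$ by Lemma~\ref{l:small}, and then Lemmas~\ref{l:grow}(i) and~\ref{l:key} give
\[
|\rho_\lambda(\infty)-\rho_\lambda(S)|
\le\int_S^{T_1}2e^{-\delta\ell/2}\,\dot\ell+e^K\zeta\int_{T_1}^\infty\|g\|
\le\frac4\delta\,e^{-\delta^3(S-T_0)/7}+Ke^K\zeta .
\]
As $\lambda\to0^+$, we have $\zeta\to0$, and $\rho_\lambda(S)$ has a finite limit by Lemma~\ref{l:fixed}. So the upper and lower limits of $\rho_\lambda(\infty)$ are finite and differ by at most $\frac8\delta e^{-\delta^3(S-T_0)/7}$. Since $S$ is arbitrary, they are equal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:bias}]
The first assertion is part of Theorem~\ref{t:conv}. For the second, evaluate all quantities at $t=\infty$ and let $\lambda\to0^+$.

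The neurons outside $J_+$ tend to zero by Lemma~\ref{l:first}(ii). Since $L=0$ and $H$ is positive definite, $v=v^*$. Thus \eqref{e:spread} gives $\|v^*/A^2-\ow_j\|\le e^K\zeta\to0$ for all $j\in J_+$. As $v^*$ and $\ow_j$ are unit vectors, it follows that $A\to1$ and $\ow_j\to v^*$. By Lemma~\ref{l:ratio}, each
\[ a_j=A\,\Bigl(\textstyle\sum_{k\in J_+}(a_k/a_j)^2\Bigr)^{-1/2}, \qquad j\in J_+, \]
tends to a positive limit $a_j^*$, and $\sum_{j\in J_+}(a_j^*)^2=1$. Finally, $w_j=a_j\ow_j\to a_j^*v^*$. So the limit exists and lies in $\Theta_{v^*}$.
\end{proof}

\end{document}
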